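# An Index Condition for Optimal Orderings in Parallel Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent projects, with random rewards and random yield times of finite mean, are to be carried out on $m$ identical machines without preemption. For a constant discount rate we introduce a one-parameter family of indices that runs from a project's expected utility to its Gittins index. If all these indices rank the projects alike, that order is optimal for every $m$, even against adaptive strategies. The yield times need not be stochastically ordered. Among sufficient conditions that ask a family of ratio indices to agree, this one is the weakest possible. A more general theorem covers payoffs that are convex, decreasing and Lipschitz in the starting date. In that setting it contains the first-order dominance case of Vishwanath's theorem, the theorem of Weber, Varaiya and Walrand, and Weber's hazard rate theorem. The other case of Vishwanath's theorem, with yield times ordered by mean preserving spreads, is shown to be false.

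## 1.0 Introduction

A firm has $n$ projects to complete and can work on $m$ of them at a time. Each project occupies a machine for a random time and then pays a random reward. With one machine and a constant discount rate, the index of Gittins [1979] gives an optimal order. With several machines the problem is much harder. Computing the least expected total completion time is #P-hard even for two-point distributions (Moseley, Pruhs, Uetz and Zhou [2026]). It is therefore useful to know when an order fixed in advance is exactly optimal.

Weber, Varaiya and Walrand [1986] proved that stochastically ordered jobs should be taken shortest first when they share a convex decreasing reward function. Vishwanath [1987] allowed random rewards, provided that shorter projects also have better rewards. That paper also asserts that, when yield times are ordered by mean preserving spreads, the riskier projects should go first.[1] Pinedo and Weiss [1987] proved a rule of this kind for some special distributions. Kämpke [1987] studied fixed priorities for exponential jobs. Weber [1988] proved that an order is optimal if the weights decrease along it and each job's weighted hazard rate, at every age, is at least that of the next job at every age. Apart from special families, these results need either stochastically ordered yield times or completely separated weighted hazard rates.

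This paper gives a condition that needs neither. Let $\rho$ be the discount rate, $X_k$ the yield time of project $k$, and $R_k$ its expected discounted utility if started at once. For $x\ge0$ put

$$\chi_x(y)=\begin{cases}1-e^{-\rho y},& y\le x,\\ 1+e^{-\rho x},& y>x,\end{cases}\tag{1}$$

and consider the index $R_k/E\chi_x(X_k)$. At $x=0$, for positive yield times, it ranks projects by expected utility, which is Vishwanath's rule. As $x\to\infty$ it becomes the Gittins index. We show that if the ranking is the same for all $x$, then it is optimal for any number of machines. The distribution functions of the yield times may cross, and a stochastically longer project may come first. Rewards and yield times within a project may be dependent in any way.

We also prove a converse. If agreement of some family of ratio indices guarantees optimality, even just for three projects on two machines, then it forces agreement of these indices. The main theorem further allows time-varying discounting and has a second clause that takes in Weber's condition.

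Section 2 describes the model and states the main theorem. Section 3 treats a constant discount rate and proves the converse. Section 4 gives examples, including a counterexample to the assertion about mean preserving spreads. The main theorem is proved in section 5, and section 6 concludes.

## 2.0 The Model and the Main Result

"Increasing" and "decreasing" are meant weakly. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and derivatives are taken from the right.

Machine $i$ becomes available at date $\tau_i\ge0$, and $\tau=(\tau_1,\dots,\tau_m)$. Project $k$ has a yield time $X_k\ge0$ of finite mean and a reward $Z_k$. The pairs $(X_k,Z_k)$ are independent across projects. Let $r_k(t)$ be the expected present utility of project $k$ if it is started at date $t$. In Vishwanath's model, $r_k(t)=Eu(t+X_k,Z_k)$.

A strategy starts all the projects, one after another, each on a free machine, and never interrupts them. It may randomize and leave machines idle. It may use the yield times and rewards of all projects already started, even unfinished ones. The starting date $S_k$ is then independent of $(X_k,Z_k)$, so the objective is

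$$E\sum_{k=1}^n r_k(S_k).$$

A project $a$ is thus described by the law of $X_a$ and the function $r_a$. An *order* is the strategy that starts the next project on a fixed list as soon as a machine is free. It uses no foresight.

Fix $\rho\ge0$. Every project is assumed to satisfy the following.

**(H)** The function $r_a$ is convex, decreasing and Lipschitz on $[0,\infty)$. Its *urgency* $w_a=-r_a'$ is such that $e^{\rho t}w_a(t)$ is decreasing.

Thus $\rho$ is a lower bound on the rate of discount. Under the first sentence of (H), the choice $\rho=0$ is always available.

We use two comparisons between projects. Project $a$ **dominates** project $b$ if, for some $p>0$,

$$w_b(t)\le p\,w_a(t)\quad\text{and}\quad E\chi_x(X_b)\ge p\,E\chi_x(X_a)\qquad\text{for all }t,x\ge0.\tag{2}$$

This relation is reflexive and transitive. Since

$$E\chi_x(X)=\rho\int_0^x e^{-\rho y}\Pr(X>y)\,dy+2e^{-\rho x}\Pr(X>x),\tag{3}$$

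the second inequality in (2) holds whenever $\Pr(X_b>y)\ge p\Pr(X_a>y)$ for all $y\ge0$.

Next let $f$ be a project whose yield time $Y$ is exponential with rate $\mu$. Project $a$ **covers** $f$ if there are $p>0$ and a random variable $\xi\ge0$, of finite mean and independent of $Y$, such that for all $y,t\ge0$

$$p\Pr(X_a>y)\le\Pr(\xi+Y>y),\qquad p\,w_a(t)\ge w_f(t)+\mu E[r_f(t)-r_f(t+\xi)].\tag{4}$$

To interpret this, run copies of $f$ back to back, starting new ones until time $\xi$ has elapsed. The right sides of (4) give the duration and the urgency of that campaign.

**(C)** Finitely many fictitious projects satisfying (H), possibly none, can be inserted in the list $(1,\dots,n)$ so that each member of the enlarged list after the first either

- **(C.1)** is dominated by its predecessor, or
- **(C.2)** has an exponential yield time and is covered by every earlier member.

We first check that (C) contains the earlier conditions. Here and later we use the identity

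$$EF'(t+Y)=\mu\,[EF(t+Y)-F(t)],\tag{5}$$

valid for Lipschitz $F$ and exponential $Y$ of rate $\mu$.

**Proposition 1:** Let $h$ be concave, increasing and Lipschitz. Conditions (H) and (C) hold with $\rho=0$ in each of the following cases.

a. (Vishwanath's assumptions A, B.1, B.2 and B.3.) The utility $u\ge0$ is smooth and is convex and decreasing in $t$. Both $u$ and $-u_1=-\partial u/\partial t$ are concave and increasing in $z$. The rewards are nonnegative with finite means. As $x$ or $k$ increases, the law of $Z_k$ given $X_k=x$ falls stochastically or undergoes a mean preserving spread. The $X_k$ increase stochastically in $k$.

b. (Weber, Varaiya and Walrand.) $r_k(t)=-Eh(t+X_k)$, and the $X_k$ increase stochastically in $k$.

c. (Weber.) $r_k(t)=-v_kEh(t+X_k)$ with $v_1\ge\dots\ge v_n>0$, and the $X_k$ have hazard rates satisfying $v_k\lambda_k(s)\ge v_{k+1}\lambda_{k+1}(t)$ for all $s,t$.

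**Proof:** In (a), fix $t$. The function $g_k(x)=E[-u_1(t+x,Z_k)\mid X_k=x]$ decreases in $x$ and in $k$. Hence $w_k(t)=Eg_k(X_k)$ decreases in $k$, and (2) holds for consecutive projects with $p=1$. Concavity in $z$ makes $r_k(0)$ and $w_k(0)$ finite, so (H) holds. The same argument with $g_k(x)=h'(t+x)$ gives (b).

In (c), put $\gamma_k=\sup_t v_k\lambda_k(t)$ for $k\ge2$. Just before project $k$ insert a project $f$ with weight $v_k$ and exponential yield time $Y$ of rate $\mu=\gamma_k/v_k$. It dominates $k$, as in (b).

Every earlier member $a$, real or fictitious, has a weight $v\ge v_k$ and a hazard rate at least $\lambda=\gamma_k/v\le\mu$. Let $\xi$ be zero with probability $\lambda/\mu$ and otherwise exponential with rate $\lambda$. Then $\xi+Y$ is exponential with rate $\lambda$, so it is stochastically larger than $X_a$. By (5),

$$w_f(t)+\mu E[r_f(t)-r_f(t+\xi)]=\gamma_k[Eh(t+\xi+Y)-h(t)]=vEh'(t+\xi+Y)\le w_a(t).$$

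So $a$ covers $f$ with $p=1$. ∎

**Theorem 1:** Under (H) and (C), the order $(1,2,\dots,n)$ is optimal among all the strategies described above, for every $m$ and every $\tau$.

The proof is in section 5.

## 3.0 The Case of a Constant Discount Rate

In this section every project has urgency $w_k(t)=v_ke^{-\rho t}$ for some weight $v_k>0$. This holds for $u(t,z)=e^{-\rho t}\bar u(z)$ with $\rho>0$ and $R_k>0$, where $v_k=\rho R_k$. With $\rho=0$ it is the problem of minimizing expected weighted completion time.

A *ratio index* has the form $v_k/E\chi(X_k)$, where $\chi$ is a nonnegative measurable function and $v/0=\infty$. Put

$$I_k(x)=v_k/E\chi_x(X_k).$$

**Theorem 2:** Fix $\rho\ge0$ and consider projects with urgencies $v_ke^{-\rho t}$.

a. If $I_1(x)\ge\dots\ge I_n(x)$ for all $x\ge0$, then $(1,\dots,n)$ is optimal for every $m$ and $\tau$.

b. Let $\mathcal F$ be a family of ratio indices with the following property: whenever all of them weakly rank three projects in the order $(1,2,3)$, that order is optimal for $m=2$ and every $\tau$. If all indices in $\mathcal F$ rank $a$ weakly above $b$, then $I_a(x)\ge I_b(x)$ for all $x\ge0$.

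**Proof:** Part (a) is Theorem 1 with $p=v_{k+1}/v_k$ in (2).

For (b), let $\delta(t)=\int_0^te^{-\rho s}ds$, so that $r_k=-v_k\delta$ up to a constant. Take $\tau=(0,d)$. If the first two yield times are $y$ and $y'$, the second project starts at $y\wedge d$ and the third at

$$s(y,y')=(y\vee d)\wedge\big((y\wedge d)+y'\big).$$

The gain of the order $(1,2,3)$ over $(2,1,3)$ is therefore

$$\Gamma(1,2;v_3)=v_1E\delta(X_2\wedge d)-v_2E\delta(X_1\wedge d)+v_3E[\delta(s(X_2,X_1))-\delta(s(X_1,X_2))].\tag{6}$$

A *mixture* of projects averages their weights and their yield time laws with the same probabilities. The gain is antisymmetric in the first two projects and affine under mixtures in each.

Suppose that $\mathcal F$ ranks $a$ weakly above $b$, but $I_a(x)<I_b(x)$ for some $x$. By right continuity in (3), we may take $x>0$ and not an atom of $X_a$ or $X_b$. Let $c$ have weight 1 and the sure yield time $x$. For $0<d<x$, formula (6) gives $\Gamma(c,b;1)=E\psi_d(X_b)-v_b\delta(d)$, where

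$$\psi_d(y)=\delta(d)+\delta\big(y\wedge(x+d)\big)-\delta\big((y+d)\wedge x\big).\tag{7}$$

We have $|\psi_d|\le2\delta(d)$, and $\psi_d(y)=\delta(d)\chi_x(y)$ when $|y-x|\ge d$. By dominated convergence, as $d\to0$,

$$\frac1{\delta(d)}\left[\frac{\Gamma(c,b;1)}{v_b}-\frac{\Gamma(c,a;1)}{v_a}\right]\longrightarrow\frac1{I_b(x)}-\frac1{I_a(x)}<0.$$

Fix $d$ for which the bracket is negative, and call its value $K$.

Let $a_\varepsilon$ mix $c$ and $a$ with probabilities proportional to $1$ and $\varepsilon/v_a$. Define $b_\varepsilon$ likewise. For any $\chi$, the reciprocal of the ratio index of $a_\varepsilon$ is

$$\frac{\chi(x)+\varepsilon E\chi(X_a)/v_a}{1+\varepsilon}.$$

Hence $\mathcal F$ weakly ranks three independent projects $(a_\varepsilon,b_\varepsilon,b_\varepsilon)$ in that order. But $v_{b_\varepsilon}=1+O(\varepsilon)$, so

$$\Gamma(a_\varepsilon,b_\varepsilon;v_{b_\varepsilon})=\varepsilon K+O(\varepsilon^2)<0$$

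for small $\varepsilon$. This contradicts the property of $\mathcal F$. ∎

The index condition has a second reading. With only two projects $a,b$ and $\tau=(0,x)$, the gain from starting $a$ first is

$$\Lambda(x)=v_aE\delta(X_b\wedge x)-v_bE\delta(X_a\wedge x).$$

So $\Lambda\ge0$ is necessary if $a$ is always to precede $b$. By (3), the condition $I_a\ge I_b$ says exactly that $e^{\rho x/2}\Lambda(x)$ is increasing.

Part (b) concerns conditions of ratio form. It does not say that agreement of the $I_k(x)$ is necessary in each individual problem.

## 4.0 Examples

The first example shows that the theorem of Vishwanath [1987] fails under its assumption (B.3)′, in which each yield time is a mean preserving spread of the next.

**Example 1:** Let $u(t,z)=\beta^tz$ with $\beta=0.95$, let every reward equal 1, and let $\tau=(0,1)$. Let $X_1$ be 1 with probability $1/3$ and 4 with probability $2/3$, and let $X_2=X_3=3$. Assumptions A, (B.1), (B.2) and (B.3)′ of that paper all hold. Here $R_1=\beta/3+2\beta^4/3$ and $R_2=R_3=\beta^3$. The two orders have values

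$$U(1,2,3)=R_1+\beta R_2+R_3R_1,\qquad U(2,1,3)=R_2+\beta R_1+R_3\left(\tfrac13\beta^2+\tfrac23\beta^3\right).$$

Their difference is

$$\Gamma=(1-\beta)\left(\tfrac13\beta-\beta^3+\beta^4-\tfrac23\beta^6\right)\approx-0.0108,$$

so $(1,2,3)$ is not optimal.[2] The proof in that paper requires the gain from an interchange to be concave in the yield time. The convex kink of (7) at $y=x-d$ shows how this can fail.

Theorem 2 identifies spreads for which the riskier project should go first.

**Example 2:** Keep unit rewards and take $\beta=1/2$. Project $a$ takes 1 or 3 periods with equal probability, and project $b$ takes 2 periods. Then $R_a=5/16$ and $R_b=1/4$, so we need $\chi_x(2)\ge\frac45E\chi_x(X_a)$.

For $x<2$ this holds because $\chi_x(2)$ is the largest value of $\chi_x$. For $x\ge2$,

$$\tfrac45E\chi_x(X_a)\le\tfrac45E\chi_2(X_a)=\tfrac7{10}<\tfrac34=\chi_x(2).$$

So with any numbers of copies of $a$ and $b$, and any $m$ and $\tau$, it is optimal to start all copies of $a$ first. None of the cases of Proposition 1 applies.

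The theorem also goes beyond those cases without discounting.

**Example 3:** Let $\rho=0$. Project $k$ has weight $v_k$. It takes one period, except that with probability $\theta_k>0$ it overruns to a common longer duration. If $v_k$ and $v_k/\theta_k$ both decrease in $k$, then $(1,\dots,n)$ is optimal. The $\theta_k$ may be strictly decreasing, in which case the optimal order is stochastically longest first.

## 5.0 Proof of Optimality

Following Weber, Varaiya and Walrand [1986], we study the marginal cost of delaying one machine. Lemma 1 adapts an idea of Weber [1988], who derived the shape of the value function from the optimality of the list. For $\rho=0$, the core of Lemma 3 is the monotonicity of the interchange gain found by Weber, Varaiya and Walrand. The main new steps are the sharper description of that gain in Lemmas 2 and 3, and Lemma 4.

Assume $m\ge2$ until the last paragraph of this section. Let $\mathbf 1_i$ be the $i$-th unit vector and put

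$$T_a^iW(\tau)=r_a(\tau_i)+EW(\tau+X_a\mathbf 1_i).$$

For symmetric $W$, let $T_aW(\tau)=T^i_aW(\tau)$, where $i$ is an earliest machine. The value of a list $L=(a_1,\dots,a_l)$ is $V_L=T_{a_1}\cdots T_{a_l}0$. Every list value is symmetric and Lipschitz. A repeated project stands for an independent copy.

Write a state as $(x;\sigma)$, where $x=\tau_1$ and $\sigma$ lists the other dates. Let $\sigma\oplus y$ be $\sigma$ with $y$ added to a smallest coordinate. Put $q_W=-\partial W/\partial x$. By induction and dominated convergence, this right derivative exists everywhere for every list value, and

$$q_{T_aW}(x;\sigma)=\begin{cases}w_a(x)+Eq_W(x+X_a;\sigma),&x<\min\sigma,\\ Eq_W(x;\sigma\oplus X_a),&x\ge\min\sigma.\end{cases}\tag{8}$$

Induction with (8) and (H) shows that $q_W$ is bounded and nonnegative. It also shows that delaying all machines by $s\ge0$ multiplies $q_W$ by at most $e^{-\rho s}$.

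Call a list value $W$ *regular* if $q_W$ is increasing in $\sigma$. Say that $a$ *leads* $W$ if $W$ is regular and $T_aW\ge T_a^iW$ for every $i$ at every state.

When machines $3,\dots,m$ are held fixed we write $W(x,y)$ and $q(x,y)$, and put $Q(x,y)=e^{\rho x}q(x,y)$. For regular $W$, monotonicity in $\sigma$ and the bound on a common delay give

$$Q(x',y')\le Q(x,y)\qquad\text{whenever }x'\ge x\text{ and }y'-x'\le y-x.\tag{9}$$

In particular $Q$ is bounded, and both $Q$ and $q$ decrease in $x$ and increase in $y$.

**Lemma 1:** If $a$ leads $W$, then $T_aW$ is regular, and for $d=\min\sigma$,

$$Eq_W(d;\sigma\oplus X_a)\le w_a(d)+Eq_W(d+X_a;\sigma).\tag{10}$$

**Proof:** Let machine 2 be available at $d$ and machine 1 at $d+\varepsilon$. Since $a$ leads $W$,

$$r_a(d)+EW(d+\varepsilon,d+X_a)\ge r_a(d+\varepsilon)+EW(d+\varepsilon+X_a,d).$$

Equality holds at $\varepsilon=0$ by symmetry. Differentiating there gives (10).

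Now let $\sigma\le\sigma'$, both arranged in increasing order. If $x<\min\sigma$ or $x\ge\min\sigma'$, then (8) and the regularity of $W$ give $q_{T_aW}(x;\sigma)\le q_{T_aW}(x;\sigma')$. Otherwise let $\sigma''$ be $\sigma'$ with its first coordinate lowered to $x$. Then $\sigma\le\sigma''\le\sigma'$, and (8) and (10) give

$$q_{T_aW}(x;\sigma)\le Eq_W(x;\sigma''\oplus X_a)\le w_a(x)+Eq_W(x+X_a;\sigma'')\le q_{T_aW}(x;\sigma').\qquad∎$$

The next lemma describes the functions whose expectations are ordered by (2). Let $\mathcal S$ be the set of bounded measurable $\varphi\ge0$ on $[0,\infty)$ such that

$$\varphi(c)\ge\frac\rho2\int_0^\infty e^{-\rho s/2}\varphi(c+s)\,ds\qquad\text{for all }c\ge0.$$

This set contains the bounded nonnegative decreasing functions. It is closed under sums and uniformly bounded mixtures.

**Lemma 2:**

a. If $\varphi\in\mathcal S$ and $d\ge0$, then $c\mapsto\varphi(c\vee d)$ is in $\mathcal S$.

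b. Let $\alpha\ge0$ be bounded and decreasing, let $D\ge0$, and let $\gamma$ be measurable with $\alpha(c+2D)\le\gamma(c)\le\alpha(c)$. Then $\alpha-e^{-\rho D}\gamma\in\mathcal S$.

c. Let $\psi(y)=\int_0^ye^{-\rho c}\varphi(c)\,dc$ with $\varphi\in\mathcal S$. If two yield times satisfy $E\chi_x(X')\ge pE\chi_x(X)$ for all $x\ge0$, then $E\psi(X')\ge pE\psi(X)$.

**Proof:** In (a), only $c<d$ needs checking. There the right side of the defining inequality is at most

$$(1-e^{-\rho(d-c)/2})\varphi(d)+e^{-\rho(d-c)/2}\varphi(d)=\varphi(d).$$

In (b), the function is at least $(1-e^{-\rho D})\alpha(c)\ge0$ at $c$. The right side of the defining inequality is at most

$$\frac\rho2\int_0^\infty e^{-\rho s/2}\left[\alpha(c+s)-e^{-\rho D}\alpha(c+s+2D)\right]ds=\frac\rho2\int_0^{2D}e^{-\rho s/2}\alpha(c+s)\,ds\le(1-e^{-\rho D})\alpha(c).$$

In (c), let $g(y)=e^{-\rho y}[\Pr(X'>y)-p\Pr(X>y)]$, which is integrable. By (3), the function $\ell(x)=g(x)+\frac\rho2\int_0^xg$ is nonnegative. Solving for $g$ gives

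$$g(x)=\ell(x)-\frac\rho2\int_0^xe^{-\rho(x-y)/2}\ell(y)\,dy.$$

Therefore, for every $N$,

$$\int_0^Ng\varphi=\int_0^N\ell(y)\left[\varphi(y)-\frac\rho2\int_y^Ne^{-\rho(x-y)/2}\varphi(x)\,dx\right]dy\ge0.$$

As $N\to\infty$ the left side tends to $E\psi(X')-pE\psi(X)$. ∎

We now show that the gain from an interchange has the form required in part (c).

**Lemma 3:** Let $a$ lead $W$, and put $\Delta(b)=T_aT_bW-T_bT_aW$. If $b$ dominates $b'$ with constant $p$, then $\Delta(b')\ge p\Delta(b)$. In particular, $\Delta(b')\ge0$ if $a$ dominates $b'$.

**Proof:** Relabel the machines and move the origin of time so that the two earliest dates are $\tau_1=0$ and $\tau_2=d$. Write $X=X_a$, $D=X\wedge d$ and $M=X\vee d$. Then

$$\Delta(b)=E\psi(X_b)-E\int_0^Dw_b(t)\,dt,\qquad\psi(c)=r_a(0)+EW(c+D,M)-(T_aW)(c,d).$$

The function $\psi$ is Lipschitz, does not depend on $b$, and vanishes at 0. By (2) and Lemma 2(c), it suffices to show that $\varphi(c)=e^{\rho c}\psi'(c)$ lies in $\mathcal S$. The last assertion of the lemma then follows from $\Delta(a)=0$.

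By (8),

$$\varphi(c)=\begin{cases}e^{\rho c}w_a(c)+E\left[e^{-\rho X}Q(c+X,d)-e^{-\rho D}Q(c+D,M)\right],&c<d,\\[2pt] E\left[Q(c,d+X)-e^{-\rho D}Q(c+D,M)\right],&c\ge d.\end{cases}$$

Let $J=E[Q(d,d+X)-e^{-\rho X}Q(d+X,d)]$. Rearranging gives

$$\varphi(c)=1_{\{c<d\}}\left[e^{\rho c}w_a(c)-J\right]+E\varphi_X(c),\tag{11}$$

where for $X\le d$

$$\varphi_X(c)=Q(c\vee d,\,d+X)-e^{-\rho X}Q((c\vee d)+X,\,d),$$

and for $X>d$

$$\varphi_X(c)=\left[Q(c\vee d,\,d+X)-e^{-\rho d}Q(c+d,X)\right]+1_{\{c<d\}}e^{-\rho X}\left[Q(c+X,d)-Q(d+X,d)\right].$$

By (10), $J\le e^{\rho d}w_a(d)$. With (H), this makes the first term of (11) nonnegative and decreasing, so it lies in $\mathcal S$.

For $X\le d$, take $\alpha(c)=Q(c,d+X)$ and $\gamma(c)=Q(c+X,d)$. By (9), $\alpha$ is decreasing and $\alpha(c+2X)\le\gamma(c)\le\alpha(c)$. Parts (b) and (a) of Lemma 2 give $\varphi_X\in\mathcal S$.

For $X>d$, take $\alpha(c)=Q(c\vee d,d+X)$ and $\gamma(c)=Q(c+d,X)$. By (9), $\alpha$ is decreasing and $\alpha(c+2d)\le\gamma(c)\le\alpha(c)$. So the first bracket in $\varphi_X$ lies in $\mathcal S$. The remaining term is nonnegative and decreasing.

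Taking the expectation in (11) gives $\varphi\in\mathcal S$. ∎

The last lemma deals with (C.2). It moves an exponential project past a whole block of projects at once.

**Lemma 4:** Let $f$ have an exponential yield time $Y$ of rate $\mu$, and let $f$ lead $W$. Suppose that $a_1,\dots,a_l$ all cover $f$, and put $A=T_{a_1}\cdots T_{a_l}$. Then $AT_fW\ge T_fAW$.

**Proof:** Define

$$G_A=AT_fW-T_f^1AW,\qquad\eta_A=\mu(AT_fW-AW)+q_{AT_fW},\qquad\kappa=\mu r_f+w_f.$$

By symmetry it suffices to prove $G_A\ge0$. From (5),

$$E\eta_A(x+Y;\sigma)=\mu[G_A(x;\sigma)+r_f(x)],\qquad E\kappa(x+Y)=\mu r_f(x).\tag{12}$$

Write $G_0$ and $\eta_0$ for the case $l=0$. Then $G_0\ge0$, because $f$ leads $W$.

*Step 1: $\eta_0$ decreases in $x$.* Let machine 2 be available at $d=\min\sigma$. By (5), (8) and the symmetry of $W$,

$$\eta_0(x;\sigma)=\begin{cases}\kappa(x),&x<d,\\ \mu r_f(d)+E[q(x,d+Y)-q(d+Y,x)],&x\ge d.\end{cases}$$

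Both expressions decrease in $x$. By (10), the second is at most $\kappa(d)$ at $x=d$.

*Step 2: if $a$ covers $f$ and $x<\min\sigma$, then*

$$w_a(x)+E\eta_0(x+X_a;\sigma)\ge\kappa(x).\tag{13}$$

The function $\zeta(c)=\kappa(x)-\eta_0(x+c;\sigma)$ is increasing and vanishes at 0. By (4), (12) and $G_0\ge0$,

$$pE\zeta(X_a)\le E\zeta(\xi+Y)\le\kappa(x)-\mu Er_f(x+\xi)\le p\,w_a(x).$$

This is (13).

*Step 3: induction on $l$.* Put $\sigma^A=\sigma\oplus X_{a_1}\oplus\dots\oplus X_{a_l}$, evaluated from left to right. We prove together that

$$G_A\ge0\qquad\text{and}\qquad\eta_A(x;\sigma)\ge E\eta_0(x;\sigma^A).$$

Both hold for $l=0$. Let $A=T_aA'$ and $d=\min\sigma$.

If $x\ge d$, then $G_A(x;\sigma)=EG_{A'}(x;\sigma\oplus X_a)$, and likewise for $\eta_A$. Both claims follow from the induction hypothesis.

If $x<d$, then also $x<\min\sigma^{A'}$, and $\sigma^{A'}$ is independent of $X_a$. By (8), the induction hypothesis and (13),

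$$\eta_A(x;\sigma)=w_a(x)+E\eta_{A'}(x+X_a;\sigma)\ge w_a(x)+E\eta_0(x+X_a;\sigma^{A'})\ge\kappa(x)=E\eta_0(x;\sigma^A).$$

Thus $\eta_A\ge\kappa$ to the left of $d$. Finally, (12) and the memoryless property of $Y$ give

$$\mu G_A(x;\sigma)=E\left[\big(\eta_A(x+Y;\sigma)-\kappa(x+Y)\big)1_{\{x+Y<d\}}\right]+e^{-\mu(d-x)}\mu G_A(d;\sigma)\ge0.\qquad∎$$

**Proof of Theorem 1:** Call a list *sorted* if its entries come from the enlarged list in (C) and respect its order. Repetitions are allowed. Write $L-b$ for $L$ with the entry $b$ deleted. We show by induction on length that, for every sorted $L$, the value $V_L$ is regular and

$$V_L\ge T_b^iV_{L-b}\qquad\text{for every entry }b\text{ and every machine }i.\tag{14}$$

The empty list is trivial. The induction hypothesis implies that, in every shorter sorted list, the first entry leads the value of the remainder.

*An earliest machine.* We first prove $V_L\ge T_bV_{L-b}$. This is an equality if $b$ is the first entry. Otherwise let $a$ be the first entry.

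Suppose that $a$ dominates $b$, and put $W=V_{L-a-b}$. Then $a$ leads $W$. By Lemma 3 and the induction hypothesis,

$$T_bV_{L-b}=T_bT_aW\le T_aT_bW\le T_aV_{L-a}=V_L.$$

Suppose instead that $a$ does not dominate $b$. Then some member of the enlarged list, after $a$ and no later than $b$, fails (C.1). Let $f$ be the last such member. It satisfies (C.2), and it dominates $b$ with some constant $p$.

Write $L=(a_1,\dots,a_l,L')$, where the $a_j$ are the entries that precede $f$ in the enlarged list. Then $l\ge1$ and $b$ is in $L'$. Put

$$W=V_{L'-b},\qquad A=T_{a_1}\cdots T_{a_l},\qquad W_j=T_{a_{j+1}}\cdots T_{a_l}W.$$

The lists $(f,L'-b)$ and $(a_j,\dots,a_l,L'-b)$ are sorted and shorter than $L$. Hence $f$ leads $W$, and $a_j$ leads $W_j$.

Let $P_a$ be the linear part of $T_a$, that is, the expectation without the reward term. For any project $y$, telescoping gives

$$AT_yW-T_yAW=\sum_{j=1}^lP_{a_1}\cdots P_{a_{j-1}}\left[T_{a_j}T_yW_j-T_yT_{a_j}W_j\right].$$

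Apply Lemma 3 to each bracket, and then Lemma 4:

$$AT_bW-T_bAW\ge p\,(AT_fW-T_fAW)\ge0.$$

Consequently $T_bV_{L-b}=T_bAW\le AT_bW\le AV_{L'}=V_L$.

*A later machine.* Let $i$ be a machine that is not earliest, and let $j$ be an earliest one. If $L$ has one entry, (14) holds because $r_b$ decreases. Otherwise let $a$ be the first entry of $L-b$. Machine $j$ remains earliest after $b$ is assigned to $i$, and assignments to different machines commute. So, at the given state,

$$T_b^iV_{L-b}=T_a^jT_b^iV_{L-a-b}\le T_a^jV_{L-a}\le V_L.$$

The last inequality is the case already proved. This establishes (14). In particular the first entry of $L$ leads the value of the remainder, so $V_L$ is regular by Lemma 1. The induction is complete.

*Arbitrary strategies.* At any stage of a strategy, let $\tau$ record the dates at which the machines are available after the work already assigned. Let $L$ be the sorted list of real projects not yet started. Suppose that the strategy next starts $b$ on machine $i$ at a date $S\ge\tau_i$.

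The functions $r_b$ and $V_{L-b}$ are decreasing, and $X_b$ is independent of the past. So the conditional expectation of $r_b(S)$ plus $V_{L-b}$ at the new state is at most $T_b^iV_{L-b}(\tau)$. By (14), this is at most $V_L(\tau)$. Iterating over the $n$ stages bounds the value of the strategy by $V_{(1,\dots,n)}$ at the initial state. The order $(1,\dots,n)$ attains this bound.

Finally let $m=1$. Every strategy remains feasible if a second machine arrives at a date $\tau_2$, so its value is at most $V_{(1,\dots,n)}(\tau_1,\tau_2)$. As $\tau_2\to\infty$, this tends to the one-machine value of the order, by dominated convergence. ∎

## 6.0 Conclusions

A predetermined order can be optimal for parallel projects well outside the range of stochastic dominance. With a constant discount rate it is enough that the indices $I_k(x)$ agree, and no weaker condition of ratio form suffices once there are two machines. Greater risk in the yield time does not by itself justify an earlier start, but the indices identify spreads for which it does.

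We have not characterized all individual problems in which a fixed order is optimal. Clause (C.2) gives further such problems, and its proof depends on the memoryless property of the exponential law. Whether other reference laws give useful conditions is left open, as are the cases of preemption and of correlated projects.

## Footnotes

[1] All statements here about Vishwanath's theorem refer to the 1987 discussion paper. Later versions have not been compared with it.

[2] The staggered start is not essential. Take $\tau=(0,0)$ and put one more copy of project 1 at the head of both orders. The difference in value becomes $\frac13\Gamma+\frac23(R_1-R_2)\approx-0.0021$.
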